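# Escaping Local Minima with Model Predictive Control under Inexact Sensing and with Nearly Minimal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output-tracking model predictive control (MPC) for a known nonlinear system whose static constraints are unknown and are sensed locally. The scheme of Soloperto, Mesbah and Allgöwer needs no map, but it assumes exact sensing and only excludes limits that a single maneuver can improve. We allow a worst-case sensing error $\sigma$ and give a deterministic scheme that is safe, recursively feasible and convergent under standard terminal conditions. It works on $\nu$ waypoints with tolerance $\rho$. Its limit is at least as good as every waypoint reachable by $D$ maneuvers of clearance $c$, all but the last being reversible. Under local controllability, a large $D$ gives global optimality over the connected component of sufficiently clear steady states. For any integer $J\ge1$ with $J\sigma\le c-\rho$, the scheme stores $O(JD^{1/J}\log\nu)$ bits, and its time bound is quasi-polynomial. We also give a planar example with lattice-valued state in which every controller needs $\Omega(D^{1/\lfloor c/\sigma\rfloor})$ bits, even with randomization and unlimited sensor range. For each fixed non-integer ratio $c/\sigma>1$, the two bounds agree up to a logarithmic factor.

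## I. Introduction

*Motivation.* A controller in an unknown environment must keep the plant safe and must avoid settling in front of an obstacle. Soloperto, Mesbah and Allgöwer [1] address both tasks by planning a learning trajectory in an estimated constraint set and a backup trajectory in a set known to be safe. Their main result [1, Thm. 2] states recursive feasibility and convergence to a *non-transitory* setpoint. Roughly, this is a setpoint that no single maneuver within sensor range can improve.

That scheme may forget almost everything it has seen. However, a dead end deeper than one maneuver can hold it forever, and its sensor must be exact within range. We remove both limitations and determine how much memory this requires.

*Related work.* Artificial setpoints go back to [2], and planning with two trajectories appears in [3], [4]. Convergence to the target among non-convex constraints has since been proved using a shortest-path offset cost [5], [6] or a given reference path [7]. These results need the obstacles, or a feasible path, in advance. For unknown constraints, SageMPC [8] guarantees exploration with high probability under zero-mean measurement noise. It accumulates its measurements in a Gaussian process model, and thus keeps a map.

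With exact sensing, a map is unnecessary. Boundary following suffices in the plane [9], and undirected graphs can be searched with logarithmic memory [10]–[12]. These methods rely on a passage looking the same at every visit. This fails if the safe set is only an inner approximation that changes between visits. To our knowledge, the memory required in that case has not been determined.

Our search uses Savitch's midpoint recursion [13], together with the idea of storing checkpoints and recomputing what lies between them [14], [15]. A space bound of the same form appears in [16] for exactly known graphs, where the extra space buys speed. Our example uses recursive diamond graphs as in [17]; see [18] for lower bounds on graph traversal with limited memory. The new ingredients are a looser safety test for each nested return trip and a proof that the resulting exponent cannot be improved.

*Contributions.*

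- **Escaping deep minima.** We extend the guarantee from one maneuver to any prescribed number $D$ of maneuvers with clearance $c$, and we bound the settling time (Theorem 1). Local controllability then gives a global guarantee (Corollary 1).
- **Inexact sensing.** The guarantees are deterministic and hold for every sequence of sensing errors of size $\sigma\le c-\rho$. No descent condition is placed on the offset cost.
- **Nearly minimal memory.** The scheme stores about $D^{1/\lfloor c/\sigma\rfloor}$ bits when $c/\sigma>1$ is not an integer and $\rho$ is small. In the worst case, no controller can do with a smaller exponent (Theorem 2).

The model is assumed exact and the constraints static. We do not claim that the time bound is optimal.

*Outline.* Sections II and III give the setting and the ingredients. Section IV presents the scheme and the results. Section V proves the guarantees, and Section VI constructs the example for the lower bound.

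*Notation.* $\mathbb B_a$ is the closed Euclidean ball of radius $a$ about the origin. We write $\oplus$ for the Minkowski sum and $\mathbb A\ominus\mathbb B_a=\{z: z\oplus\mathbb B_a\subseteq\mathbb A\}$. The state component of a steady state $r$ is $x^r$. Logarithms have base 2.

## II. Problem Setup

Consider
$$x_{t+1}=f(x_t,u_t),\qquad z_t:=(x_t,u_t)\in\mathbb Z\subseteq\mathbb R^{n+m}.$$
The map $f$ is known and the state is measured. The compact set $\mathbb Z$ is unknown, but it lies in a known compact set $\mathbb Z^0$.

**Assumption 1 (sensing).** There are known $h>0$ and $\sigma\ge0$ such that, at every $t\ge1$, the controller receives a set $\mathbb E_t$ with
$$(z_{t-1}\oplus\mathbb B_h)\cap(\mathbb Z\ominus\mathbb B_\sigma)\subseteq\mathbb E_t\subseteq\mathbb Z. \tag{1}$$

The sets $\mathbb E_t$ are otherwise arbitrary. They may depend on the whole past and need not be nested. For $\sigma=0$, condition (1) is the sensing condition of [1], delayed by one step so that $\mathbb E_t$ does not depend on $u_t$. As in [1], an estimate $\mathbb Z_t$ of $\mathbb Z$ may also be supplied. We assume nothing about its quality.

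*Steady-state manifold.* For a fixed small margin $\lambda>0$, let
$$\mathbb S(\mathbb A)=\{r=(x,u): x=f(x,u),\ r\oplus\mathbb B_\lambda\subseteq\mathbb A\}.$$

*Control goal.* The plant should satisfy the constraints and converge to a steady state with a small offset cost $T$. A typical choice of $T$ is the squared distance from the output to a desired value $y^d$, which may be unreachable.

*Memory.* A controller *with $M$ bits* is a time-invariant rule
$$(\mu_t,x_t,\mathbb E_t,\mathbb Z_t)\mapsto(u_t,\mu_{t+1}),\qquad \mu_t\in\{0,1\}^M.$$
The rule may depend on all problem data except $\mathbb Z$. A randomized controller may also toss fresh coins. Thus we count what is carried from one sampling instant to the next, and not the workspace used within an instant.

### A. Motivating example

A vehicle follows every passage whose measured width exceeds a threshold, and it forgets the way behind it. On reaching a dead end, it finds that a passage it came through now measures slightly too narrow. It must lower its threshold to get back. The lower threshold also admits side passages, and returning from one of those may require a still lower threshold.

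The clearance $c$ permits about $c/\sigma$ such steps. This informal count is the source of the exponent in both theorems.

## III. Preliminaries for the MPC Scheme

### A. Terminal ingredients

Fix a horizon $N\ge1$. Each steady state $r$ has a terminal region $\mathbb X_f(r)$, a terminal controller $\kappa_f(\cdot,r)$ and a terminal cost $V_f(\cdot,r)$.

**Assumption 2.** There are $\alpha\in\mathcal K_\infty$ and $\bar V\ge 0$ such that, for all $r\in\mathbb S(\mathbb Z)$ and $x\in\mathbb X_f(r)$, the pair $z=(x,\kappa_f(x,r))$ satisfies
$$z\in r\oplus\mathbb B_\lambda,\qquad f(z)\in\mathbb X_f(r),$$
$$0\le V_f(f(z),r)\le V_f(x,r)-\alpha(\|z-r\|)\le\bar V.$$

These are the usual conditions for a positive definite stage cost. A terminal equality constraint satisfies them with $V_f=0$.

A *plan from $x$ to $r$ in $\mathbb A$* is an $N$-step trajectory that starts at $x$, has all its state-input pairs in $\mathbb A$, and ends in $\mathbb X_f(r)$.

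### B. Waypoints and hops

Fix a tolerance $\rho>0$ and a clearance $c$ with $c+\rho<h$. Fix also a finite set $\mathbb P$ of steady states, called *waypoints*, with $\nu:=|\mathbb P|\ge2$. Waypoints are chosen from the model alone, so many of them may be unsafe.

**Assumption 3 (initial feasibility).** We are given $p_0\in\mathbb P$ and $\mathbb A_0\subseteq\mathbb Z$ such that $p_0\in\mathbb S(\mathbb A_0)$ and there is a plan from $x_0$ to $p_0$ in $\mathbb A_0$.

For $p,q\in\mathbb P$, define the window
$$\mathbb W(p,q)=(p\oplus\mathbb B_{h-c-\rho})\cap(q\oplus\mathbb B_{h-c-\rho}).$$

**Definition 1.** A set $\mathbb A$ *carries $p$ to $q$* if $q\in\mathbb S(\mathbb A)$ and every $x$ with $\|x-x^p\|\le\rho$ has a plan to $q$ in $\mathbb A$.

There is a *hop* from $p$ to $q$ if $\mathbb W(p,q)\cap(\mathbb Z\ominus\mathbb B_c)$ carries $p$ to $q$. The hop is *reversible* if there is also a hop from $q$ to $p$.

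A waypoint is *$D$-accessible from $p$* if it is the end of a chain of at most $D$ hops from $p$, all reversible except possibly the last.

If $\mathbb A$ carries $p$ to $q$, so does every superset of $\mathbb A$. Hops may cross gaps of the steady-state manifold. The next assumption is needed only to relate hops to curves on that manifold.

**Assumption 4.**

(a) There is $\chi>0$ such that, for every $r\in\mathbb S(\mathbb Z)$, each $x$ with $\|x-x^r\|\le\chi$ has a plan to $r$ in $r\oplus\mathbb B_\lambda$.

(b) For every steady state $r\in\mathbb Z^0$, some $p\in\mathbb P$ satisfies $\|p-r\|\le\rho$ and $T(p)\le T(r)$.

(c) $4\rho\le\chi$ and $h\ge c+\lambda+4\rho$.

Part (a) is the feasibility part of the local controllability condition [1, Ass. 4]. If $f$ and $T$ are continuous, part (b) can always be arranged. Cover $\mathbb Z^0$ by closed cubes of diameter $\rho$, and choose a minimizer of $T$ among the steady states in each cube that contains one.

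## IV. Proposed MPC Framework

The controller has two layers. A two-trajectory MPC scheme moves the plant between waypoints, and a recursive search chooses the next waypoint.

Choose integers $D\ge2$ and $J\ge1$ with
$$J\sigma\le c-\rho. \tag{2}$$
Put $a=\lceil(\log D)/J\rceil$ and $K=2^a$. Then $K^J\ge D$ and $K\le2D^{1/J}$.

### A. The MPC scheme

A *leg* $(q,\mathbb A)$ steers the plant to a waypoint $q$ inside a stored safe set $\mathbb A$. An integer counter $S_t$ starts at a fixed value $\bar S\ge N$ and decreases by one at each step. While $S_t\ge1$, we solve
$$
\begin{aligned}
\min\ \ &V_N(x^L_{\cdot|t},u^L_{\cdot|t},r^L_t)+T(r^L_t)\\
\text{s.t.}\ \ &(x^L_{\cdot|t},u^L_{\cdot|t})\text{ is a plan from }x_t\text{ to }r_t^L\in\mathbb S(\mathbb Z_t\cup\mathbb A)\text{ in }\mathbb Z_t\cup\mathbb A,\\
&(x^B_{\cdot|t},u^B_{\cdot|t})\text{ is a plan from }x_t\text{ to }q\text{ in }\mathbb A,\\
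&u^L_{0|t}=u^B_{0|t},\qquad x^B_{\min\{N,S_t\}|t}\in\mathbb X_f(q),
\end{aligned}\tag{3}
$$
and apply the common first input. Here $V_N$ is any tracking cost. The two trajectories and their shared input are taken from [1], and the counter replaces the storage variable used there. All results below hold for any feasible solution of (3).

Once $S_t=0$, we apply $\kappa_f(\cdot,q)$ until the plant is *parked at $q$*. This means
$$\|z_{t-1}-q\|\le\rho,\qquad\|x_t-x^q\|\le\rho,\qquad x_t\in\mathbb X_f(q).$$
Since $f$ is known, this condition can be evaluated at time $t-1$.

### B. Safety tests

Fix a grid of closed cubes of diameter $\rho$ in $\mathbb R^{n+m}$. Suppose the plant is parked at $p$ at time $t$. For $0\le j<J$, let $\hat{\mathbb A}_j(p,q)$ be the union of the cubes $Q$ that meet $\mathbb W(p,q)$ and satisfy
$$Q\oplus\mathbb B_{(J-j-1)\sigma}\subseteq\mathbb E_t.$$
A larger $j$ gives a looser test.

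Given $p$, this set is described by a number of bits that depends only on $n+m$ and $h/\rho$. Whether such a union of cubes carries one waypoint to another depends only on the model.

### C. The search

For $0\le k\le aJ$, put
$$s(k)=\max\{1,\lceil k/a\rceil\},\qquad b(k)=a(s(k)-1).$$
The procedure $\mathrm{Go}(k,j,q)$ is called with the plant parked at some waypoint $p$. The call is *admissible* if $j\ge0$ and $j+s(k)\le J$. It either fails or succeeds. On success it returns a *record*, which is a list describing the way back.

**Case $k=0$.** If $q=p$, return the empty record. Otherwise put $\mathbb A=\hat{\mathbb A}_j(p,q)$. If $\mathbb A$ carries $p$ to $q$ and $q$ to $p$, run the leg $(q,\mathbb A)$ and return the single entry $(p,\mathbb A)$. If not, fail.

**Case $k\ge1$.** For each $w\in\mathbb P$ in turn:

1. Call $\mathrm{Go}(k-1,j,w)$. If it fails, take the next $w$. Otherwise let $R_1$ be its record.
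2. Call $\mathrm{Go}(k-1,j,q)$. If it succeeds with record $R_2$, return the concatenation $R_1R_2$.
3. Otherwise retrace $R_1$.

Fail when all $w$ have been tried. Two rules complete the definition.

- *Forgetting.* If $s(k-1)<s(k)$, a record obtained in Step 1 or 2 is immediately replaced by one entry: the waypoint at which that subcall started.
- *Retracing.* Entries are processed in reverse order. If $s(k)=1$, an entry $(p',\mathbb A)$ is retraced by the leg $(p',\mathbb A)$. If $s(k)\ge2$, an entry $p'$ is retraced by calling $\mathrm{Go}(b(k),j+1,p')$ and discarding the record it returns.

**Closed loop.** Run the leg $(p_0,\mathbb A_0)$ and then proceed in rounds. A round that starts at $p$ considers the pairs $(w,q)\in\mathbb P^2$ with $T(q)<T(p)$, in order of nondecreasing $T(q)$. For each pair it calls $\mathrm{Go}(aJ,0,w)$.

- If the call fails, take the next pair.
- If it succeeds and $\hat{\mathbb A}_0(w,q)$ carries $w$ to $q$, run the leg $(q,\hat{\mathbb A}_0(w,q))$ and start a new round at $q$.
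- Otherwise retrace the record, using the rule above with $k=aJ$ and $j=0$, and take the next pair.

If the pairs are exhausted, set $p_\infty=p$ and apply $\kappa_f(\cdot,p_\infty)$ forever.

### D. Main results

Let $\tau=\bar S+2\bar V/\alpha(\rho)+2$.

**Theorem 1.** Let Assumptions 1–3 and condition (2) hold. For every sequence $\mathbb E_t$ satisfying (1) and every sequence $\mathbb Z_t$, the closed loop has the following properties.

(i) Problem (3) is feasible whenever it is posed, and $z_t\in\mathbb Z$ for all $t\ge0$.

(ii) The search ends after at most $\tau(3\nu)^{\log D+J+3}$ time steps, and $z_t\to p_\infty\in\mathbb S(\mathbb Z)$.

(iii) $T(p_\infty)\le T(q)$ for every $q$ that is $D$-accessible from $p_0$ or from $p_\infty$.

(iv) The controller needs $O(JD^{1/J}\log\nu)$ bits. The constant depends only on $n+m$, $h/\rho$ and $\bar S$.

The non-transitory property in [1, Thm. 2] corresponds to a single hop from $p_\infty$ in (iii), up to the clearance, the window and the discretization. Theorem 1 allows any number of hops. It also yields a global guarantee.

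**Corollary 1.** Let Assumption 4 hold in addition. Let $\Sigma$ be the set of steady states in $\mathbb Z\ominus\mathbb B_{c+\lambda+\rho}$, and suppose $p_0\in\Sigma$. Then $T(p_\infty)\le T(r)$ for every $r$ joined to $p_0$ by a curve in $\Sigma$ of length at most $D\rho$. If $D\ge\nu$, this holds for every $r$ in the connected component of $\Sigma$ containing $p_0$.

For example, suppose $\sigma\lceil\log\nu\rceil\le c-\rho$. This includes exact sensing whenever $c\ge\rho$. Taking $D=\nu$ and $J=\lceil\log\nu\rceil$ gives the global guarantee with $O(\log^2\nu)$ bits.

For a fixed positive sensing error, the polynomial growth in (iv) cannot be avoided.

**Theorem 2.** Let $0<\sigma\le c<1/8$, $J=\lfloor c/\sigma\rfloor$ and $h\ge4$. Choose $\lambda>0$ with $c+\lambda\le1/8$ and $c+\lambda<(J+1)\sigma$, and choose $0<\rho\le\lambda/4$. Let $D\ge2$ and $M\ge0$ be integers with
$$M\le\tfrac1{16}D^{1/J}-\log D-2. \tag{4}$$
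There are a planar plant, a set of $\nu=O(D)$ waypoints, and a finite family of compact connected constraint sets with the following properties. The constant in $O(D)$ depends only on $J$ and $\rho$.

(i) Assumptions 2–4 hold for every member of the family. In each, the same goal waypoint minimizes $T$ and is $D$-accessible from $p_0$.

(ii) For every randomized controller with $M$ bits, there are a member of the family and a causal sensor satisfying (1) such that, with probability at least $1/2$, the plant violates the constraints or never reaches the goal state.

The sensor in (ii) satisfies (1) for every value of $h$.

Suppose $c/\sigma>1$ is not an integer. For small $\rho$, the value $J=\lfloor c/\sigma\rfloor$ satisfies (2), so both theorems apply to this family with the same $J$. As $D\to\infty$, the least sufficient memory therefore lies between
$$\Omega\big(D^{1/\lfloor c/\sigma\rfloor}\big)\quad\text{and}\quad O\big(D^{1/\lfloor c/\sigma\rfloor}\log D\big).$$

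## V. Theoretical Analysis

We first analyze one leg, then the safety tests, and then the search.

### A. Recursive feasibility

**Lemma 1.** Let $\mathbb A\subseteq\mathbb Z$ and $q\in\mathbb S(\mathbb A)$, and suppose the current state has a plan to $q$ in $\mathbb A$. Then (3) is feasible throughout the leg $(q,\mathbb A)$, all applied pairs lie in $\mathbb A$, and the plant is parked at $q$ after at most $\tau$ steps. If $\kappa_f(\cdot,q)$ is applied forever afterwards, then $z_t$ stays in $\mathbb A$ and converges to $q$.

*Proof.* Any feasible backup trajectory is also a feasible learning trajectory, with $r_t^L=q$. It therefore suffices to find a backup trajectory. Initially $\min\{N,S_t\}=N$, so the given plan is one.

Consider a feasible backup trajectory at time $t$, and put $i=\min\{N,S_t\}\ge1$. From $x_{t+1}$, use the inputs $u^B_{1|t},\dots,u^B_{i-1|t}$, followed by $\kappa_f(\cdot,q)$. By Assumption 2, this trajectory lies in $\mathbb X_f(q)$ from index $i-1$ onwards. Its pairs lie in $\mathbb A$, because $q\oplus\mathbb B_\lambda\subseteq\mathbb A$. Since $\min\{N,S_t-1\}\ge i-1$, it is feasible at time $t+1$.

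When the counter reaches zero, the state is in $\mathbb X_f(q)$. From then on, Assumption 2 keeps $z_t$ in $\mathbb A$ and gives
$$\sum_t\alpha(\|z_t-q\|)\le\bar V.$$
This proves convergence. It also shows that at most $\bar V/\alpha(\rho)$ of these steps have $\|z_t-q\|>\rho$. Hence, among the first $2\lfloor\bar V/\alpha(\rho)\rfloor+2$ of them, two consecutive steps have $\|z_t-q\|\le\rho$. The plant is parked after the first of the two. ∎

### B. What the tests certify

For $0\le j\le J$, let $\mathbb A_j(p,q)$ be the union of the cubes $Q$ that meet $\mathbb W(p,q)$ and satisfy
$$Q\oplus\mathbb B_{(J-j)\sigma}\subseteq\mathbb Z.$$
These sets are symmetric in $p,q$ and do not depend on the measurements.

**Lemma 2.** We have $\mathbb W(p,q)\cap(\mathbb Z\ominus\mathbb B_c)\subseteq\mathbb A_0(p,q)$. Whenever the plant is parked at $p$,
$$\mathbb A_j(p,q)\subseteq\hat{\mathbb A}_j(p,q)\subseteq\mathbb A_{j+1}(p,q)\subseteq\mathbb Z,\qquad0\le j<J. \tag{5}$$

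*Proof.* If a cube $Q$ contains a point $z\in\mathbb Z\ominus\mathbb B_c$, then (2) gives $Q\oplus\mathbb B_{J\sigma}\subseteq z\oplus\mathbb B_c\subseteq\mathbb Z$. This proves the first claim.

Let $Q$ be one of the cubes that define $\mathbb A_j(p,q)$, and put $Q'=Q\oplus\mathbb B_{(J-j-1)\sigma}$. Then $Q'\subseteq\mathbb Z\ominus\mathbb B_\sigma$. Every point of $Q'$ is within
$$(h-c-\rho)+\rho+J\sigma\le h-\rho$$
of $p$, and hence within $h$ of $z_{t-1}$. Thus $Q'\subseteq\mathbb E_t$ by (1), which gives the first inclusion in (5). The second follows from $\mathbb E_t\subseteq\mathbb Z$, and the third from the definition. ∎

Define an undirected graph $G_j$ on $\mathbb P$ by joining $p$ and $q$ when $\mathbb A_j(p,q)$ carries each to the other. Let $d_j$ be its graph distance. Lemma 2 has three consequences:

- Every reversible hop is an edge of $G_0$.
- The test in $\mathrm{Go}(0,j,\cdot)$ accepts every edge of $G_j$.
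- That test accepts only edges of $G_{j+1}$.

The test may answer differently at different times, but these statements always hold.

### C. Correctness of the search

**Lemma 3.** An admissible call $\mathrm{Go}(k,j,q)$ that starts at $p$ terminates after at most $(3\nu)^k$ legs. Each leg satisfies the hypotheses of Lemma 1. Moreover:

(a) If $d_j(p,q)\le2^k$, the call succeeds.

(b) If it fails, the plant is parked at $p$.

(c) If it succeeds, the plant is parked at $q$. The record lists waypoints $v_1,\dots,v_e$ with $e\le2^{k-b(k)}$. With $v_{e+1}:=q$, we have $v_1=p$ and
$$d_{j+1}(v_i,v_{i+1})\le2^{b(k)},\qquad 1\le i\le e.$$
In particular, $d_{j+1}(p,q)\le2^k$. If $s(k)=1$, entry $i$ also contains a subset of $\mathbb Z$ that carries $v_{i+1}$ to $v_i$.

*Proof.* We use induction on $k$, for all admissible $j$ at once. The case $k=0$ follows from Lemmas 1 and 2.

Let $k\ge1$. The calls in Steps 1 and 2 are admissible because $s(k-1)\le s(k)$.

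*Records.* We claim that each of $R_1$ and $R_2$ has at most $2^{k-1-b(k)}$ entries, spaced as in (c). If $s(k-1)=s(k)$, this is the induction hypothesis. Otherwise $b(k)=k-1$, and forgetting leaves one entry. By induction, its $d_{j+1}$-distance to the endpoint of the subcall is at most $2^{k-1}=2^{b(k)}$. This proves the claim, and concatenation gives (c).

*Retracing.* If $s(k)=1$, each stored set lies in $\mathbb Z$ and carries the current waypoint to the previous one. Lemma 1 applies, regardless of the current measurement.

If $s(k)\ge2$, then $b(k)<k$ and $s(b(k))=s(k)-1$. Hence
$$(j+1)+s(b(k))=j+s(k)\le J,$$
so $\mathrm{Go}(b(k),j+1,\cdot)$ is admissible. Consecutive waypoints of the record have $d_{j+1}$-distance at most $2^{b(k)}$, and $G_{j+1}$ is undirected. By the induction hypothesis (a), every retracing call succeeds.

In both cases, Step 3 returns the plant to $p$. Thus every iteration of the loop starts at $p$, and (b) follows.

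*Success.* If $d_j(p,q)\le2^k$, some $w$ satisfies $d_j(p,w)\le2^{k-1}$ and $d_j(w,q)\le2^{k-1}$. Unless the call has already succeeded, both subcalls succeed for this $w$. This proves (a).

*Number of legs.* Steps 1 and 2 each use at most $(3\nu)^{k-1}$ legs. Step 3 uses at most
$$2^{k-1-b(k)}(3\nu)^{b(k)}\le(3\nu)^{k-1}.$$
There are at most $\nu$ iterations, so the total is at most $(3\nu)^k$. ∎

### D. Proof of Theorem 1

Since $s(aJ)=J$, the call $\mathrm{Go}(aJ,0,w)$ is admissible. The retracing argument of Lemma 3 applies to its record as well, and this retracing uses at most $(3\nu)^{aJ}$ legs. Thus each unsuccessful pair leaves the plant parked at the start of the round.

*Feasibility and safety.* The initial leg satisfies the hypotheses of Lemma 1 by Assumption 3. The leg that ends a round satisfies them by (5). Lemma 3 covers all other legs. This proves (i).

*Convergence.* The value of $T$ decreases strictly from the start of one round to the start of the next, so there are at most $\nu$ rounds. Each round considers at most $\nu^2$ pairs. The total number of legs is therefore at most
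$$1+\nu^3\big(2(3\nu)^{aJ}+1\big)\le(3\nu)^{aJ+3}.$$
Together with $aJ\le\log D+J$ and Lemma 1, this proves (ii).

*Optimality.* Let a round start at $p$, and let $q$ be $D$-accessible from $p$ with $T(q)<T(p)$. Let $w$ precede $q$ on the corresponding chain. Then $d_0(p,w)\le D\le2^{aJ}$, and $\mathbb A_0(w,q)$ carries $w$ to $q$.

By Lemmas 2 and 3, the pair $(w,q)$ succeeds if it is tried. Because of the order of the pairs, the round ends by moving to some $q'$ with $T(q')\le T(q)$. In particular, it is not the last round.

Applied to the first round, this gives (iii) for $p_0$. Applied to the last round, it gives (iii) for $p_\infty$. Waypoints with $T(q)\ge T(p)$ need no argument, since $T(p_\infty)\le T(p)$.

*Memory.* The index $k$ decreases strictly along the stack of active calls. A call with index $k$ holds at most $2^{k-b(k)}$ record entries, a constant number of waypoints, and a constant number of control bits. The indices $k$ and $j$ can be recovered from these control bits along the stack.

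The number of entries on the stack is at most
$$\sum_{k=0}^{aJ}2^{k-b(k)}=1+J(2K-2)\le2JK.$$
The round itself holds at most $K$ further entries and three waypoints. The current leg holds one waypoint, one set of cubes and its counter. The set $\mathbb A_0$ is part of the problem data.

Each of these items takes $O(\log\nu)$ bits. Since $K\le2D^{1/J}$, statement (iv) follows. ∎

### E. Proof of Corollary 1

Let $r,r'\in\Sigma$ satisfy $\|r-r'\|\le\rho$, and let $p,p'$ be waypoints within $\rho$ of $r,r'$, respectively. Then $\|p-p'\|\le3\rho$, and
$$p'\oplus\mathbb B_\lambda\subseteq\mathbb W(p,p')\cap(\mathbb Z\ominus\mathbb B_c)$$
by Assumption 4(c) and the definition of $\Sigma$.

Every state within $\rho$ of $x^p$ is within $4\rho\le\chi$ of $x^{p'}$. Assumption 4(a) therefore gives a hop from $p$ to $p'$. By symmetry, it is reversible.

A curve of length at most $D\rho$ can be divided into at most $D$ steps of size at most $\rho$. Keep $p_0$, and replace every other division point by a waypoint from Assumption 4(b). The last waypoint $q$ is $D$-accessible from $p_0$. Hence $T(p_\infty)\le T(q)\le T(r)$.

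Finally, any two points of a connected set are joined within that set by a finite chain with steps of size at most $\rho$. After passing to waypoints and deleting loops, fewer than $\nu$ hops remain. ∎

## VI. Example

This section proves Theorem 2. Put $c'=c+\lambda$, and in this section let
$$K=\lfloor D^{1/J}/16\rfloor.$$
By (4), $K\ge1$.

*Problem setup.* Let $[\cdot]$ denote componentwise rounding to the nearest integer, with ties broken by a fixed rule. Consider
$$x_{t+1}=[x_t]+[u_t],\qquad u_t\in\mathbb U=[-1.4,1.4]^2,\qquad x_0=(0,0).$$
The state stays on the integer lattice, and each coordinate changes by at most one per step. We use a lattice because the digits of an exactly measured real state could otherwise serve as additional memory.

*The maze.* We define finite sets $\Gamma_i$ of lattice points, called *sites*. Each has a left end $(0,0)$, a right end $(L_i,0)$ and a middle $(L_i/2,0)$. Start with $\Gamma_0=\{(0,0)\}$ and $L_0=0$.

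A *diamond of order $i$* consists of:

- two hubs, at $(0,0)$ and $(L_i+2^{i+1},0)$;
- two copies of $\Gamma_i$, called its *children*, with left ends at $(2^i,2^i)$ and $(2^i,-2^i)$;
- the lattice points of the four diagonal segments that join each hub to the nearer ends of the children.

The set $\Gamma_{i+1}$ consists of $2K$ such diamonds in a row, with consecutive diamonds sharing a hub. Thus $L_{i+1}=2K(L_i+2^{i+1})$, and induction gives $L_i\le(4K)^i$.

The maze consists of two diamonds of order $J$ in a row. The start is its left end, and the goal $x^d$ is its right end. Their horizontal distance is
$$2(L_J+2^{J+1})\le4(4K)^J\le D. \tag{6}$$

A copy of $\Gamma_i$ stays within vertical distance $2^i-1$ of its horizontal axis. In the columns that it occupies, all other sites belong to parallel copies at vertical distance at least two. A plant that moves on sites therefore obeys two rules:

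1. It can leave a copy only through one of its ends.
2. To cross a diamond, it must visit the middle of one of the two children.

Give the whole maze depth $0$, and give the copies of $\Gamma_{J+1-d}$ depth $d$, for $1\le d\le J+1$. There are $4(4K)^{d-1}$ copies of depth $d$. The number of copies with depth between $1$ and $J$ is thus at most
$$2(4K)^J\le D/2. \tag{7}$$

*Obstacles.* In every diamond, *mark* one of the two children, uniformly and independently. The *level* $l(v)$ of a site $v$ is the largest depth of a marked copy containing $v$, or $0$ if there is none. All other lattice points have level $J+1$.

For each lattice point $v$, place an open disc with center $v+(c'+\sigma,0)$ and radius $\sigma(l(v)+1)$. All radii are at most $c'+2\sigma\le3/8$, so the discs are separated.

Fix a rectangle of width $O(D)$ and height $O(2^J)$ that contains all sites at distance at least one from its boundary. Choose it so that its boundary misses the discs for every marking. Let $\mathbb X$ be this rectangle with the discs removed, and put $\mathbb Z=\mathbb X\times\mathbb U$. This set is compact and connected. Let $\mathbb Z^0=\mathbb Z_t$ be the product of the full rectangle with $\mathbb U$.

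Since $J\sigma\le c'<(J+1)\sigma$, the lattice points in $\mathbb X$ are exactly the sites of level at most $J$. A site $v$ of level $0$ satisfies $v\oplus\mathbb B_{c'}\subseteq\mathbb X$.

*Verification of (i).* The steady states are the pairs $(v,u)$ with $v$ on the lattice and $[u]=0$. Use terminal equality constraints, $\chi=\lambda$, and $T(x,u)=\|x-x^d\|^2$.

For each lattice point $v$ in the rectangle, take the waypoints $(v,u)$ with $u$ in a fixed finite $\rho$-net of $\{u:[u]=0\}$ that contains $0$. Then $\nu=O(D)$. Let $p_0=(x_0,0)$ and $\mathbb A_0=p_0\oplus\mathbb B_\lambda$. Every state within $\lambda$ of a lattice point is rounded to that point, so Assumptions 2–4 hold.

Choosing the unmarked child of each diamond gives a path of level-$0$ sites from the start to the goal. By (6), it has at most $D$ steps. Let $v,v'$ be consecutive sites on this path. From every state within $\rho$ of $v$, the input $v'-v$ followed by zero inputs is a plan to $(v',0)$.

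This plan and the ball $(v',0)\oplus\mathbb B_\lambda$ lie in $\mathbb Z\ominus\mathbb B_c$. They also lie within distance $3<h-c-\rho$ of both $(v,0)$ and $(v',0)$. The same holds in the opposite direction. Each step of the path is therefore a reversible hop, which proves (i).

*The sensor.* Let $\beta$ be the whole maze or a copy, with depth $d\le J$. Define $\mathbb E^\beta$ in the same way as $\mathbb Z$, but replace the level of each site $v\in\beta$ by
$$\max\{l(v),d+1\}.$$
This set has two properties.

First, **$\mathbb E^\beta$ does not depend on the marks of the children in the diamonds of $\beta$.** Those marks only affect whether a site of $\beta$ lies in a marked copy of depth $d+1$, and the maximum hides this.

Second, suppose that $\beta$ is marked or is the whole maze. Then all its sites have level at least $d$, so each disc is enlarged by at most $\sigma$. Hence
$$\mathbb Z\ominus\mathbb B_\sigma\subseteq\mathbb E^\beta\subseteq\mathbb Z,$$
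which implies (1) for every $h$.

The sensor works in stages. Initially $\beta$ is the whole maze, and the sensor reports $\mathbb E^\beta$. When the plant visits the middle of a marked child in a diamond of $\beta$, that child becomes the new $\beta$. If this child has depth $J+1$, it is a single site outside $\mathbb X$. The constraints have then been violated, and the sensor keeps its last output.

*Verification of (ii).* Give each possible $\beta$ its own independent stream of coins, which the controller uses during stage $\beta$. Each stage is entered at most once, so this does not change the law of the closed loop.

Fix a copy $\beta$ of depth between $1$ and $J$, and a word $\mu\in\{0,1\}^M$. Consider the auxiliary run that starts at the middle of $\beta$ with memory $\mu$, uses the coins of $\beta$, and always receives $\mathbb E^\beta$. Say that it *escapes* if it reaches an end of $\beta$ by admissible inputs, through sites of $\beta$, without visiting the middle of a marked child in a diamond of $\beta$.

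Condition on the coins and on all marks except those of the $2K$ diamonds of $\beta$. By the first property of $\mathbb E^\beta$, the auxiliary run is now a fixed sequence. To escape, it must cross $K$ of these diamonds. By rule 2, it visits the middle of a child in each, and all these children must be unmarked. The remaining marks are independent and fair, so
$$\Pr[\text{the run }(\beta,\mu)\text{ escapes}]\le2^{-K}.$$

In the same way, the probability of safely reaching the goal during the initial stage is at most $1/4$, because two diamonds must be crossed.

Now suppose the actual run reaches the goal safely, and consider its last stage $\beta$ before doing so. If this is not the initial stage, then $\beta$ has depth between $1$ and $J$ and does not contain the goal. By rule 1, the plant reaches an end of $\beta$ during this stage. Up to that moment it follows the auxiliary run $(\beta,\mu)$, where $\mu$ is its memory on entering the stage. That auxiliary run therefore escapes.

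A union bound over $\beta$ and $\mu$, together with (7), gives
$$\Pr[\text{the goal is reached safely}]\le\frac14+\frac D2\,2^{M-K}.$$
By (4), $M\le K-\log D-1$, so the right-hand side is at most $1/2$. This probability is an average over the markings. Hence the bound holds for at least one fixed marking, which proves (ii). ∎

*Discussion.* With exact sensing, the safe sites of this maze form a fixed undirected graph, which can be searched with $O(\log D)$ bits [11]. The polynomial memory requirement is caused by errors that vary between visits. Increasing the sensor range does not reduce it.

## VII. Conclusion

We extended the one-maneuver guarantee of [1] to routes of any prescribed length and clearance, under worst-case sensing errors. With local controllability, the resulting scheme is at least as good as every steady state in the initial connected component of sufficiently clear steady states. For fixed non-integer $c/\sigma>1$, the worst-case memory needed for routes of $D$ hops is $D^{1/\lfloor c/\sigma\rfloor}$, up to a logarithmic factor. We leave open whether this memory suffices for a polynomial settling time, and what the exponent is when $c/\sigma$ is an integer.
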